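# A Sharp Dimension Threshold for Minimum-Error Reduced-Rank Linear Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider $K$ Gaussian classes in $\mathbb R^p$ with known parameters and a common covariance matrix. Fix $r$, and suppose that some $r$-dimensional linear projection has classification error at most $t$. We determine how small an expected error can be guaranteed in polynomial time by an $m$-dimensional projection, when $K$ and $p$ are unrestricted. The lower bounds assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For $m=r$, no constant below one can be guaranteed, however small $t$ is. For $m=r+1$, a convex program followed by random rounding has an error that tends to zero with $t$, uniformly in $K$, $p$ and the priors. For each fixed $m>r$, its error is $O[\{\log(1/t)\}^{-m/2}]$, and this order is optimal. For balanced priors and fixed $\varepsilon>0$, error $(1+\varepsilon)t$ is attained with $\{2+o(1)\}\log(1/t)/\log\log(1/t)$ dimensions as $t\to0$, and the constant 2 is optimal.

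**Key words and phrases:** Bayes error, convex relaxation, dimension reduction, hardness of approximation, linear discriminant analysis.

## 1. Introduction

Reduced-rank linear discriminant analysis (LDA) replaces many predictors by a few linear combinations. When the class means span a low-dimensional space, nothing is lost by projecting onto the discriminant subspace. Zeng, Zhang and Mai (2023) estimate this subspace by a convex program and prove consistency in high dimensions. Often, however, the subspace is larger than the representation one wants. Their estimated ranks on three face data sets are 4, 6 and 12, whereas the data are displayed in two dimensions. This raises the question of whether a convex formulation can find a projection of *prescribed* dimension with a small classification error.

Minimizing the error over projections is an old problem (Guseman, Peters and Walker 1975), and the leading Fisher directions do not solve it. Schervish (1984) treated three populations. Hamsici and Martinez (2008) reduced the one-dimensional problem to a convex problem for each ordering of the projected means, but the number of orderings can be exponential in $K$. Other methods optimize a surrogate, such as a weighted Fisher criterion (Loog, Duin and Haeb-Umbach 2001), the smallest pairwise distance (Bian and Tao 2011), or mutual information (Chen et al. 2012). McWhirter, Mixon and Villar (2018) analyze a semidefinite program under a planted model. We know of no published polynomial-time guarantee relative to the best projection that holds uniformly in the number of classes.

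We show that the problem has a sharp threshold. Suppose that the Gaussian LDA model is known, $r$ is fixed, and the best $r$-dimensional projection has error at most $t$. Put $\Lambda=\log(1/t)$. For equal priors, and assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the best expected error that can be guaranteed in polynomial time is as follows.

| Output dimension $m$ | Best guarantee as $t\to0$ |
|---|---|
| $m=r$ | $1$ |
| fixed $m\ge r+1$ | of order $\Lambda^{-m/2}$ |
| any $m\ge r+1$ | $\max(t,\Lambda^{-m/2})^{1+o(1)}$ |

Under the same assumptions, error $(1+\varepsilon)t$ first becomes attainable at $m=\{2+o(1)\}\Lambda/\log\Lambda$. The upper bound for fixed $m$ holds for arbitrary priors. For example, if some line separates the classes almost perfectly, then it is NP-hard to find a line with 1% accuracy, but a plane with 99% accuracy can be found efficiently.

The threshold has a geometric explanation. A random $m$-dimensional projection confuses two classes at distance $\rho$ with probability about $\rho^{-m}$. Over a separated subset of $\mathbb R^r$, these probabilities have a uniformly bounded sum exactly when $m>r$.

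This energy argument goes back to projection theorems for Hausdorff dimension (Kaufman 1968). Gaussian rounding of semidefinite programs is standard (Luo et al. 2007), and our packing constraint resembles the spreading constraints of Blum et al. (2000). Our final greedy step is in the spirit of the measure decompositions of Eldan (2020). The hardness proof uses the encoding of smooth label cover in Guruswami et al. (2012) and Briët, Regev and Saket (2017). We combine it with a multiscale construction, suggested by the fact that projections of certain random Cantor sets have measure zero (Peres and Solomyak 2002).

Section 2 introduces the problem and the convex program. Section 3 states the results, and Section 4 discusses their scope. The proofs are in the Supplementary Materials.

## 2. Minimum-error reduced-rank LDA

### 2.1 The model

Let $\Pr(Y=k)=\pi_k>0$ and $X\mid(Y=k)\sim N(\mu_k,\Sigma)$ for $k=1,\ldots,K$, with $\Sigma$ positive definite. After whitening, we take $\Sigma=I_p$. Write $\delta_{jk}=\mu_j-\mu_k$ and $\pi(G)=\sum_{k\in G}\pi_k$. For a subspace $V$, let $P_V$ be the orthogonal projection onto $V$, and define

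$$R(V)=\inf_f\Pr\{f(P_VX)\ne Y\},\qquad R_r=\min_{\dim V\le r}R(V).$$

Enlarging $V$ cannot increase $R(V)$. We assume $p\ge r$. Two equally likely classes at squared distance $u$ have Bayes error $b(u)=\Phi(-\sqrt u/2)$.

Extra dimensions do not rescue Fisher's method. Place $K-2m$ equally likely classes at widely and evenly spaced points along $e_0$, symmetrically about zero, and $2m$ more at $\pm Le_1,\ldots,\pm Le_m$. For large $L$, the first $m$ Fisher directions span $e_1,\ldots,e_m$ and have accuracy at most $(2m+1)/K$. The single direction $e_0+\sum_i2^{-i}e_i$ separates all the classes.

### 2.2 A convex formulation

Split the output dimension as $m=h+\ell$, where $\ell\ge r+1$ and $0\le h<\ell$. Set $\alpha=(r+1)/2$ and $\kappa=80r\ell/(h+1)$, and define

$$g_0(u)=(1+u)^{-\alpha},\qquad g(u)=(1+u/\kappa)^{-\ell/2},\qquad \psi(u)=b(u)+g(u/3).$$

For any of these convex functions $f$, the perspective $f(u;w)=wf(u/w)$, with $f(u;0)=0$, is jointly convex.

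Let $\mathcal F=\{M:0\preceq M\preceq I_p,\ \operatorname{tr}M\le r\}$, and write $u_{jk}=\delta_{jk}^\top M\delta_{jk}$. Let $\mathcal W$ be the set of symmetric $W\in[0,1]^{K\times K}$ with $W\succeq ww^\top$, where $w$ is the diagonal of $W$. This set is convex by the Schur complement. Our program is

$$
\begin{aligned}
\Omega=\min_{M\in\mathcal F,\,W\in\mathcal W}\quad&\sum_k\pi_k(1-w_k)+\sum_k\sum_{j\ne k}\pi_k\,\psi(u_{jk};W_{jk})\\
\text{subject to}\quad&\sum_{j\ne k}g_0(u_{jk};W_{jk})\le3\cdot5^r,\qquad k=1,\ldots,K.
\end{aligned}\tag{2.1}
$$

Here $M$ represents a projection, $w_k$ indicates whether class $k$ is retained, and $W_{jk}$ indicates whether both $j$ and $k$ are retained. The objective pays for discarded classes and for confusion among retained ones. The constraint limits how crowded the retained means can be.

### 2.3 Rounding

Given $M\in\mathcal F$, let $H$ be the span of its $h$ leading eigenvectors, and put $M'=P_{H^\perp}MP_{H^\perp}$. Draw $\xi_1,\ldots,\xi_\ell$ independently from $N(0,M')$, and return

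$$V=H+\operatorname{span}(\xi_1,\ldots,\xi_\ell).\tag{2.2}$$

We write $\widehat V$ for the result when $M$ solves (2.1).

The ellipsoid method solves (2.1) to additive error $\eta$ in time polynomial in the input size, $m$ and $\log(1/\eta)$. Our proofs use only feasibility and attained objective values, so this error can be made negligible. As is customary, we treat convex optimization, eigendecomposition and Gaussian sampling as exact.

## 3. Theoretical properties

Throughout, $R_r\le t<1$ and $\Lambda=\log(1/t)$. Expectations are over the rounding. The positive constants $c$ and $C$ may change from line to line. They depend only on $r$, and also on $T$ when the following assumption of Zeng, Zhang and Mai (2023) is imposed.

**(A)** (Balanced priors) For some constant $T\ge1$, we have $1/(TK)\le\pi_k\le T/K$ for all $k$.

The first theorem does not need (A). It shows that one extra dimension removes all dependence on $K$ and $p$.

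**Theorem 1.** *Let $m\ge r+1$ and $(h,\ell)=(0,m)$. For arbitrary means and priors,*

*(i) $\mathrm E\{1-R(\widehat V)\}\ge c(1-R_r)^{r+5}$;*

*(ii) $\mathrm E R(\widehat V)\le C\{1+\Lambda/(240rm)\}^{-m/2}$.*

When $m$ is large, it helps to spend some dimensions on eigenvectors. Define

$$\Gamma=g(\Lambda/3)=\Big\{1+\frac{(h+1)\Lambda}{240r\ell}\Big\}^{-\ell/2}.$$

**Theorem 2.** *Assume (A), and let $\ell\ge r+1$ and $0\le h<\ell$.*

*(i) We have $\mathrm E R(\widehat V)\le C(t+\Gamma)$.*

*(ii) For $0<\varepsilon<1$, one can add at most $C\varepsilon^{-2r-16}$ dimensions to $\widehat V$ and obtain $\widetilde V$ with $\mathrm E R(\widetilde V)\le R_r+\varepsilon(t+\Gamma)$. This requires solving at most $C\varepsilon^{-2r-16}$ further convex programs of polynomial size.*

The lower bounds concern models specified by rational means and a rational covariance matrix.

**Theorem 3.** *Fix $r\ge1$. The following problems are NP-hard, even for equal priors.*

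*(i) For any fixed $0<\varepsilon<1/2$, distinguish $R_r\le\varepsilon$ from $R_r\ge1-\varepsilon$.*

*(ii) For any fixed $m\ge r$ and $0<t\le e^{-r}$ such that $(25\Lambda/r)^{-m/2}/8>t$, distinguish $R_r\le t$ from $R_m\ge(25\Lambda/r)^{-m/2}/8$.*

To combine these results, consider randomized polynomial-time algorithms that return a subspace of dimension at most $m$. Let $\mathcal R(m,t)$ be the infimum, over such algorithms, of the worst-case expected error on equal-prior models with $R_r\le t$.

**Corollary 1.** *Fix $r$, and assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Then $\mathcal R(r,t)=1$ for every $t>0$. As $t\to0$,*

*(i) $\mathcal R(m,t)\asymp\Lambda^{-m/2}$ for every fixed $m>r$;*

*(ii) $-\log\mathcal R(m,t)=\{1+o(1)\}\min\{\Lambda,(m/2)\log\Lambda\}$, uniformly in $m>r$;*

*(iii) for every fixed $\varepsilon>0$, the smallest $m$ with $\mathcal R(m,t)\le(1+\varepsilon)t$ is $\{2+o(1)\}\Lambda/\log\Lambda$.*

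## 4. Discussion

We have taken the parameters as known in order to isolate the cost of computation. Suppose instead that the method is applied to a fitted LDA model within total variation distance $\eta$ of the truth. The error of every linear reduction then changes by at most $\eta$. Hence Theorem 1(ii) holds with $t+\eta$ in place of $t$ and an added term $\eta$.

The results are worst-case statements for growing $K$, and our constants grow at least exponentially in $r$. We have not studied the numerical performance of (2.1). The optimal dependence on $r$ and the optimal exponent in Theorem 1(i) remain open.

# Supplementary Materials

## S1 Auxiliary lemmas

**Lemma 1.** *For $u,s\ge0$ and $0\le w\le1$, the following hold.*

*(a) The function $b$ is convex, $e^{-u/4}/4\le b(u)\le e^{-u/8}$, $b(u+s)\le e^{-s/8}b(u)$, and $b(u)-ub'(u)\le Cg_0(u)$.*

*(b) We have $g(u)\le\psi(u)\le Cg_0(u)$. If $s,u\ge1$, then $\psi(su)\le Cs^{-\alpha}\psi(u)$.*

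*(c) We have $g_0(u;w)\ge w^{1+\alpha}g_0(u)$.*

*Proof.* The first three claims of (a) follow from the formula of Craig (1991),

$$b(u)=\frac1\pi\int_0^{\pi/2}\exp\{-u/(8\sin^2\theta)\}\,d\theta.$$

For the lower bound, restrict the integral to $\theta\ge\pi/4$. The last claim holds because $-ub'(u)$ is a constant multiple of $\sqrt u\,e^{-u/8}$.

Bernoulli's inequality gives $(1+x)^{-\ell/2}\le\{1+\ell x/(r+1)\}^{-\alpha}$. Taking $x=u/\kappa$ and using $\kappa\le80r\ell$ gives $g\le Cg_0$. Taking $x=(s-1)u/(u+\kappa)$ gives $g(su)\le Cs^{-\alpha}g(u)$ for $s\ge1$ and $u\ge1/3$. Together with (a), these prove (b).

Part (c) follows from $g_0(u;w)=w^{1+\alpha}(w+u)^{-\alpha}$. □

The next lemma is where the extra dimension is used.

**Lemma 2.** *If $x_0,x_1,\ldots\in\mathbb R^r$ have pairwise distances at least $\rho\ge1$, then*

$$\sum_{j\ge1}g_0(\|x_j-x_0\|^2)\le2\cdot5^r,\qquad\sum_{j\ge1}\psi(\|x_j-x_0\|^2)\le C\psi(\rho^2).$$

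*Proof.* By comparing volumes, at most $5^r2^{ir}$ points have distance in $[2^i\rho,2^{i+1}\rho)$ from $x_0$. Each contributes at most $2^{-i(r+1)}$ to the first sum. By Lemma 1(b), each contributes at most $C2^{-i(r+1)}\psi(\rho^2)$ to the second. Sum over $i\ge0$. □

**Lemma 3.** *Let $V$ be given by (2.2), let $\delta\in\mathbb R^p$, and put $u=\delta^\top M\delta$. Then*

$$\mathrm E\,b(\|P_V\delta\|^2)\le b(u)+g(u),\qquad\mathrm E\,e^{-\|P_V\delta\|^2/8}\le Cg_0(u).$$

*If $h=0$, the second expectation is at most $g(u)$.*

*Proof.* Put $\tau=r/(h+1)$, so that $M'\preceq\tau I_p$ and $\operatorname{tr}M'\le\tau\ell$. Let $u'=\delta^\top M'\delta$ and $\Xi=\operatorname{span}(\xi_1,\ldots,\xi_\ell)$. Since $\Xi\perp H$ and $M\preceq I_p$,

$$\|P_V\delta\|^2\ge u-u'+\|P_\Xi\delta\|^2.$$

The claims are immediate if $u'=0$. Otherwise, write $\xi_i=M'^{1/2}z_i$ with standard Gaussian $z_i$, and put $e=M'^{1/2}\delta/\sqrt{u'}$ and $\chi=\sum_i(e^\top z_i)^2\sim\chi^2_\ell$. Then

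$$\sum_i(e^\top z_i)z_i=\chi e+\sqrt\chi\,\zeta,$$

where $\zeta\sim N(0,I_p-ee^\top)$ is independent of $\chi$. Let $S=\zeta^\top M'\zeta/\tau$. The vector $y=\sum_i(e^\top z_i)\xi_i$ lies in $\Xi$ and satisfies $y^\top\delta=\sqrt{u'}\chi$ and $\|y\|^2\le2\tau\chi(\chi+S)$. Hence, with $B=\chi/(\chi+S)$,

$$\|P_V\delta\|^2\ge u-u'+u'B/(2\tau)\ge u\min\{1,B/(2\tau)\}.\tag{S1.1}$$

The variable $S$ is a weighted sum of independent $\chi^2_1$ variables, with weights $\lambda_i\in[0,1]$ of total at most $\ell$. Therefore

$$\mathrm E\exp(S/4)=\prod_i(1-\lambda_i/2)^{-1/2}\le2^{\ell/2}.$$

Since $x^{\ell/2}\le(2\ell)^{\ell/2}\exp(x/4-\ell/2)$, we get $\mathrm ES^{\ell/2}\le(4\ell)^{\ell/2}\exp(-\ell/2)$. Also, $\Pr(\chi\le x)\le(x/\ell)^{\ell/2}\exp(\ell/2)$. These give $\Pr(\chi\le xS)\le(4x)^{\ell/2}$, and hence $\Pr(B\le x)\le(5x)^{\ell/2}$.

Thus $5B$ stochastically dominates $B_0\sim\mathrm{Beta}(\ell/2,1)$. If $Q\sim\mathrm{Gamma}(\ell/2+1)$ is independent of $B_0$, then $B_0Q\sim\mathrm{Gamma}(\ell/2)$. By Jensen's inequality, for $s\ge0$,

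$$\mathrm E\exp(-sB_0)\le\mathrm E\exp\{-sB_0Q/(\ell/2+1)\}\le(1+s/\ell)^{-\ell/2}.$$

Taking $s=u/(80\tau)$ gives $\mathrm E\exp\{-uB/(16\tau)\}\le g(u)$. The first two claims now follow from (S1.1) and Lemma 1. When $h=0$, we have $B/(2\tau)\le1$, which gives the last claim. □

A *label cover instance* consists of a regular graph with vertex set $\mathcal V$, and a map $\iota_{ev}:\{1,\ldots,n_1\}\to\{1,\ldots,n_2\}$ for each edge $e$ and each of its endpoints $v$. A labeling $A$ satisfies $e=(v,v')$ if $\iota_{ev}(A(v))=\iota_{ev'}(A(v'))$.

**Lemma 4.** (Guruswami et al. 2012; see Briët, Regev and Saket 2017, Theorem 2.1 of the arXiv version) *For all $\zeta,\gamma>0$, there are integers $n_0(\zeta)$, $n_1(\zeta,\gamma)$ and $n_2(\zeta,\gamma)$ for which it is NP-hard to distinguish instances where some labeling satisfies all edges (YES) from those where every labeling satisfies less than a fraction $\zeta$ (NO). This holds for instances with the following properties.*

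*(a) For each $v$ and $i\ne j$, at most a fraction $\gamma$ of the edges $e$ at $v$ have $\iota_{ev}(i)=\iota_{ev}(j)$.*

*(b) Each point has at most $n_0$ preimages under each $\iota_{ev}$.*

*(c) Any fraction $x$ of the vertices induces at least a fraction $x^2/2$ of the edges.*

## S2 Proof of Theorem 1

The proof has three parts. Part I bounds the value of (2.1), including a bound needed for Theorem 2. Parts II and III prove the accuracy and error bounds.

### Part I: The value of the convex program

**Lemma 5.** *There is a constant $c_1>0$, depending only on $r$, such that*

*(a) $\Omega\le1-c_1(1-R_r)$;*

*(b) $\Omega\le C(\sqrt t+\Gamma)$;*

*(c) under (A), $\Omega\le C(t+\Gamma)$.*

*Proof.* Let $U$ be an optimal $r$-dimensional subspace, and regard $\nu_k=P_U\mu_k$ as points of $\mathbb R^r$. Suppose that the points $\nu_k$, $k\in G$, have pairwise distances at least $\rho\ge1$. By Lemma 2, $(P_U,1_G1_G^\top)$ is feasible, and

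$$\Omega\le\pi(G^c)+\sum_{j\ne k\in G}\pi_k\psi(\|\nu_j-\nu_k\|^2)\le\pi(G^c)+C\psi(\rho^2)\pi(G).\tag{S2.1}$$

(a) By Lemma 1(b), we can choose $\rho$, depending only on $r$, so that $C\psi(\rho^2)\le1/2$. Tile $\mathbb R^r$ with cubes of side $\rho$, and select a class of largest prior from each occupied cube. For a cube $Q$ and the standard Gaussian density $\phi$,

$$\int\sup_{\nu\in Q}\phi(y-\nu)\,dy\le(1+\rho)^r.$$

Since $1-R_r=\int\max_k\pi_k\phi(y-\nu_k)\,dy$, the selected classes have total prior at least $(1-R_r)(1+\rho)^{-r}$. Group the cubes by the parities of their $r$ indices. The selected classes in the heaviest group form a $\rho$-separated set $G$ with $\pi(G)\ge c(1-R_r)$. Then (S2.1) gives $\Omega\le1-\pi(G)/2$.

(b) Since $\Omega\le1$, we may assume $\Lambda\ge6$. Let $G$ consist of the classes on which the Bayes rule for $U$ has conditional error at most $\sqrt t$. Then $\pi(G^c)\le\sqrt t$. The conditional errors of two classes sum to at least $2b(\|\nu_j-\nu_k\|^2)$. Hence distinct $j,k\in G$ satisfy $b(\|\nu_j-\nu_k\|^2)\le\sqrt t$, and Lemma 1(a) gives

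$$\|\nu_j-\nu_k\|^2\ge2\Lambda-4\log4\ge\Lambda.$$

We can therefore apply (S2.1) with $\psi(\rho^2)\le\sqrt t+\Gamma$.

(c) Let $\rho_k=\min_{j\ne k}\|\nu_j-\nu_k\|$. With equal priors, the Bayes error for $U$ is at most $Tt$. It is attained by the nearest-mean rule with random tie-breaking, whose error on class $k$ is at least $b(\rho_k^2)$. Thus

$$K^{-1}\sum_kb(\rho_k^2)\le Tt.\tag{S2.2}$$

Take $G=\{k:\rho_k\ge1\}$, so that $\pi(G^c)\le Ct$. Charge each pair in $G$ to a member $k$ with the smaller value of $\rho_k$. The points $\nu_j$ with $\rho_j\ge\rho_k$ are $\rho_k$-separated. Lemma 2 and the first inequality in (S2.1) give

$$\Omega\le Ct+CK^{-1}\sum_k\psi(\rho_k^2).$$

For $u\ge3\Lambda$, we have $g(u/3)\le\Gamma$. On $[0,3\Lambda]$, the log-convex function $g(u/3)e^{u/4}$ is maximized at an endpoint, so it is at most $1+\Gamma/t$. Hence, for all $u\ge0$,

$$g(u/3)\le\Gamma+4(1+\Gamma/t)b(u).$$

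Combining this with (S2.2) proves (c). □

### Part II: The accuracy bound

**Lemma 6.** *Let $(M,W)$ be feasible with $\sum_k\pi_kw_k\ge x>0$, and let $V$ be its rounding. Then $G=\{k:w_k\ge x/2\}$ satisfies $\pi(G)\ge x/2$ and*

$$\mathrm E\sum_{j,k\in G}\sqrt{\pi_j\pi_k}\,e^{-\|P_V\delta_{jk}\|^2/8}\le Cx^{-r-3}.$$

*Proof.* The first claim follows from $w_k\le1$. The matrix $N_{jk}=\sqrt{\pi_j\pi_k}\,g_0(u_{jk})$ is positive semidefinite, because $g_0$ is a mixture of decreasing exponentials. In the rest of the proof, sums are over $G\times G$, and $s=x^2/8$. Since $W\succeq ww^\top$,

$$\sum N_{jk}W_{jk}\ge\sum N_{jk}w_jw_k\ge2s\sum N_{jk}.$$

The inequality $y^{1+\alpha}\ge s^\alpha(y-s)$ for $y\ge0$ then gives

$$s^{1+\alpha}\sum N_{jk}\le\sum N_{jk}W_{jk}^{1+\alpha}\le1+3\cdot5^r.$$

The last step uses $\sqrt{\pi_j\pi_k}\le(\pi_j+\pi_k)/2$, Lemma 1(c) and the constraint in (2.1). As $2(1+\alpha)=r+3$, Lemma 3 completes the proof. □

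By Lemma 5(a), the solution of (2.1) satisfies the condition of Lemma 6 with $x=c_1(1-R_r)$. Let $p_k$ be $\pi_k$ times the density of $P_{\widehat V}X$ in class $k$. We have $\sum_Gp_k\le(\max_kp_k)^{1/2}\sum_Gp_k^{1/2}$. Integrating and applying the Cauchy–Schwarz inequality gives

$$\pi(G)^2\le\{1-R(\widehat V)\}\sum_{j,k\in G}\sqrt{\pi_j\pi_k}\,e^{-\|P_{\widehat V}\delta_{jk}\|^2/8}.$$

Lemma 6 and Jensen's inequality yield $\mathrm E\{1-R(\widehat V)\}\ge cx^{r+5}$, which proves (i).

### Part III: The error bound

For the solution of (2.1), let $G_0=\{k:w_k\ge3/4\}$. Then $\pi(G_0^c)\le4\Omega$. Since $W-ww^\top\succeq0$,

$$W_{jk}\ge w_jw_k-\{w_j(1-w_j)w_k(1-w_k)\}^{1/2}.\tag{S2.3}$$

In particular, $W_{jk}\ge3/8$ for $j,k\in G_0$, so

$$g(u_{jk})\le3W_{jk}\,g\{u_{jk}/(3W_{jk})\}.\tag{S2.4}$$

Classifying to the nearest projected mean in $G_0$ gives

$$R(\widehat V)\le4\Omega+\sum_{j\ne k\in G_0}\pi_kb(\|P_{\widehat V}\delta_{jk}\|^2).\tag{S2.5}$$

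These three inequalities hold for every $h$. When $h=0$, Lemma 3 and (S2.4) bound the expectation of the last sum by $3\Omega$. Also $\Gamma\ge e^{-\Lambda/(480r)}\ge\sqrt t$. Lemma 5(b) now gives $\mathrm ER(\widehat V)\le7\Omega\le C\Gamma$, which proves (ii). □

## S3 Proof of Theorem 2

Part I proves (i). For (ii), Part II recovers the discarded classes that still matter, and Part III adds directions greedily. For a set $G$ of classes, define

$$\Psi_G(V)=K^{-1}\sum_{j\ne k\in G}b(\|P_V\delta_{jk}\|^2).$$

### Part I: The constant-factor bound

Since $W_{jk}\ge3/8$ on $G_0$, Lemma 1(c) and the constraint in (2.1) give

$$\sum_{j\in G_0}g_0(u_{jk})\le C,\qquad k\in G_0.\tag{S3.1}$$

By convexity of $w\mapsto b(u;w)$ and Lemma 1(a),

$$b(u)\le b(u;w)+(1-w)\{b(u)-ub'(u)\}\le b(u;w)+C(1-w)g_0(u).$$

By (S2.3), $1-W_{jk}\le\frac32(2-w_j-w_k)$. Combining these bounds with Lemma 3 and (S2.4), we obtain

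$$\mathrm E\Psi_{G_0}(\widehat V)\le\frac CK\sum_{j\ne k\in G_0}\{\psi(u_{jk};W_{jk})+(2-w_j-w_k)g_0(u_{jk})\}\le C\Omega.\tag{S3.2}$$

The last step uses (S3.1) and (A). Statement (i) follows from (S2.5) and Lemma 5(c).

### Part II: Recovering discarded classes

Let $D=G_0^c$, so that $|D|\le CK\Omega$. Start with $\mathcal T=D$. In round $i$, proceed as follows.

1. Stop if $|\mathcal T|\le\varepsilon|D|$.
2. Solve (2.1) for the equal-prior model on $\mathcal T$, with $(h,\ell)=(0,r+1)$. Stop if its value exceeds $1-c_1\varepsilon$.
3. Apply Lemma 6 with $x=c_1\varepsilon$ to obtain a set $G_i$ and a rounded subspace $V_i$. Remove $G_i$ from $\mathcal T$.

Each completed round removes at least $c\varepsilon^2|D|$ classes, so there are $J\le C\varepsilon^{-2}$ such rounds. Put $G=G_0\cup\cdots\cup G_J$ and $V^{(0)}=\widehat V+V_1+\cdots+V_J$.

Let $f$ be the Bayes rule for an optimal $r$-dimensional subspace $U$. Under either stopping rule,

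$$\Pr\{f(P_UX)=Y,\ Y\notin G\}\le T\varepsilon|D|/K\le C\varepsilon\Omega.\tag{S3.3}$$

For the second rule, this holds because Lemma 5(a) bounds the best rank-$r$ accuracy on $\mathcal T$ by $\varepsilon$.

We next show that

$$\mathrm E\Psi_G(V^{(0)})\le C\varepsilon^{-r-7}\Omega.\tag{S3.4}$$

Pairs within $G_0$ contribute at most $C\Omega$, by (S3.2).

For pairs between $G_0$ and a class $j\in D$, use the distances $u_{jk}$ from the original program, and let $k_0$ minimize $u_{jk}$ over $k\in G_0$. The triangle inequality gives $u_{k_0k}\le4u_{jk}$. By (S3.1), $\sum_{k\in G_0}g_0(u_{jk})\le C$. By Lemma 3, all such pairs together contribute at most $C|D|/K\le C\Omega$.

For the remaining pairs, bound $b(u)$ by $e^{-u/8}$. The Gaussian kernel is positive semidefinite, so its double sum over a union of $J$ disjoint sets is at most $J$ times the total of its double sums within those sets. Since $V_i\subseteq V^{(0)}$, Lemma 6 bounds this contribution by $CJ^2\varepsilon^{-r-3}|D|/K$. This proves (S3.4).

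### Part III: Greedy refinement

For a subspace $V$, put $\omega_{jk}=K^{-1}b(\|P_V\delta_{jk}\|^2)$ and

$$F(V)=\max_{M\in\mathcal F,\ MP_V=0}\ \sum_{j\ne k\in G}\omega_{jk}\min(1,\delta_{jk}^\top M\delta_{jk}).$$

This is a concave maximization. We first prove that

$$R(V)\le R_r+C\varepsilon\Omega+2T\{\Psi_G(V)F(V)\}^{1/2}.\tag{S3.5}$$

Let $U'=P_{V^\perp}U$. Since $U\subseteq V+U'$, the rule $f$ is a function of $(P_VX,P_{U'}X)$. Given $P_VX$, draw $Y'$ from the posterior distribution restricted to $G$. Replace $P_{U'}X$ by a fresh Gaussian observation from class $Y'$, and apply $f$. This randomized rule uses only $P_VX$.

Given $(Y,Y',P_VX)$, the true and replacement observations have total variation distance at most $\min(1,\|P_{U'}\delta_{YY'}\|)$. Let $p_k$ be $\pi_k$ times the density of $P_VX$ in class $k$. For distinct $j,k\in G$,

$$\Pr(Y=j,Y'=k)=\int\frac{p_jp_k}{\sum_{i\in G}p_i}\le\int\min(p_j,p_k)\le2T\omega_{jk}.$$

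Thus the accuracy lost on $\{Y\in G\}$ is at most $2T\sum\omega_{jk}\min(1,\|P_{U'}\delta_{jk}\|)$. The matrix $P_{U'}$ is feasible in the definition of $F(V)$. The Cauchy–Schwarz inequality and (S3.3) now give (S3.5).

Given $V^{(i)}$, round a maximizer for $F(V^{(i)})$ with $(h,\ell)=(0,r+1)$. The resulting subspace is orthogonal to $V^{(i)}$, and we add it to form $V^{(i+1)}$. For this choice of $(h,\ell)$, we have $1-g(u)\ge c\min(1,u)$. Lemmas 1(a) and 3 therefore give

$$\mathrm E\{\Psi_G(V^{(i)})-\Psi_G(V^{(i+1)})\}\ge c\,\mathrm EF(V^{(i)}).$$

After $N$ steps, some $i<N$ satisfies $\mathrm EF(V^{(i)})\le C\,\mathrm E\Psi_G(V^{(0)})/N$. Both $R$ and $\Psi_G$ are nonincreasing along the sequence. By (S3.4), (S3.5) and the Cauchy–Schwarz inequality,

$$\mathrm ER(V^{(N)})\le R_r+C\varepsilon\Omega+CN^{-1/2}\varepsilon^{-r-7}\Omega.$$

Take $N=\lceil\varepsilon^{-2r-16}\rceil$, apply Lemma 5(c), and rescale $\varepsilon$ by a constant. □

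## S4 Proof of Theorem 3

The proof has four parts. Part I converts label cover into a problem about characteristic functions. Part II constructs the LDA models and treats the YES case. Parts III and IV treat the NO cases of (ii) and (i), respectively.

### Part I: A gap problem for characteristic functions

**Lemma 7.** *Fix $0<\eta<1$. Let $a$ be uniform on a given finite list of vectors in $\mathbb R^q$, with $\mathrm Eaa^\top\preceq I_q$. It is NP-hard to distinguish the following cases.*

*YES: Some unit vector $y$ satisfies $y^\top a\in\{-1,1\}$ for every $a$ in the list.*

*NO: For every $\theta\in\mathbb R^q$, $\ \mathrm E\cos(\theta^\top a)\ge e^{-\|\theta\|^2/2}-\eta(1+\|\theta\|^2)$.*

*Proof.* The encoding and decoding follow Briët, Regev and Saket (2017, Section 3). Set $Q^2=8/\eta^2$, and choose $0<\lambda\le1$ with $\lambda^2Q^2+2\lambda\le\eta/2$. Apply Lemma 4 with $\zeta=\lambda^6/(64Q^4)$, and then with $\gamma$ so small that $\gamma(4n_0Q/\lambda)^4\le\lambda^2/4$. This is possible because $n_0$ depends only on $\zeta$.

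Let $N=|\mathcal V|$. Let $\Pi$ be the orthogonal projection onto the space of vectors $x=(x_v)_{v\in\mathcal V}$, with $x_v\in\mathbb R^{n_1}$, that satisfy

$$\sum_{i:\,\iota_{ev}(i)=j}x_v(i)=\sum_{i:\,\iota_{ev'}(i)=j}x_{v'}(i)\quad\text{for all }e=(v,v')\text{ and all }j.\tag{S4.1}$$

The list consists of $a=\sqrt N\,\Pi(e_v\otimes z)$ for $v\in\mathcal V$ and $z\in\{-1,1\}^{n_1}$. For any $\theta$, put $x=\sqrt N\,\Pi\theta$. Then $\theta^\top a=x_v^\top z$, and

$$\mathrm E(\theta^\top a)^2=N^{-1}\sum_v\|x_v\|^2\le\|\theta\|^2.$$

If $A$ satisfies all edges, then $y=N^{-1/2}(e_{A(v)})_v$ satisfies (S4.1) and has the YES property.

Now consider a NO instance. The required inequality is trivial if $\|\theta\|^2>2/\eta$, so assume otherwise. Then at most a fraction $\eta/4$ of the vertices have $\|x_v\|>Q$. We claim that

$$\mathcal V_0=\{v:\|x_v\|\le Q,\ \|x_v\|_\infty\ge\lambda\}$$

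contains less than a fraction $\lambda$ of the vertices.

Suppose not. Then $\mathcal V_0$ induces at least a fraction $\lambda^2/2$ of the edges. For $v\in\mathcal V_0$, the set $I_v=\{i:|x_v(i)|\ge\lambda/(4n_0)\}$ has at most $(4n_0Q/\lambda)^2$ elements. By Lemma 4(a) and regularity, at least a fraction $\lambda^2/4$ of all edges $e=(v,v')$ lie within $\mathcal V_0$ and have $\iota_{ev}$ injective on $I_v$ and $\iota_{ev'}$ injective on $I_{v'}$.

For such an edge, choose $i$ with $|x_v(i)|\ge\lambda$, and put $j=\iota_{ev}(i)$. The left side of (S4.1) has absolute value at least $3\lambda/4$. On the right, the terms outside $I_{v'}$ total at most $\lambda/4$ in absolute value, and at most one term lies in $I_{v'}$. Hence some $i'$ with $\iota_{ev'}(i')=j$ has $|x_{v'}(i')|\ge\lambda/2$.

Label each $v\in\mathcal V_0$ independently and uniformly from its at most $4Q^2/\lambda^2$ coordinates of magnitude at least $\lambda/2$. The expected fraction of satisfied edges is at least $(\lambda^2/4)\{\lambda^2/(4Q^2)\}^2=\zeta$. This contradiction proves the claim.

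If $\|x_v\|\le Q$ and $\|x_v\|_\infty<\lambda$, the inequality $\cos s\ge\exp(-s^2/2-s^4)$ for $|s|\le1$ gives

$$\mathrm E_z\cos(x_v^\top z)=\prod_i\cos x_v(i)\ge e^{-\|x_v\|^2/2}-\lambda^2Q^2.$$

For every other vertex, the same bound holds with $2$ in place of $\lambda^2Q^2$. Averaging over $v$ and using Jensen's inequality gives $\mathrm E\cos(\theta^\top a)\ge e^{-\|\theta\|^2/2}-\eta$. □

### Part II: The models and the YES case

Work in $\mathbb R\times(\mathbb R^q)^r$. Let $e_0$ be the unit vector of the first factor, and let $a^{(l)}$ denote $a$ placed in the $l$th copy of $\mathbb R^q$. The *block* generated by $s_1,\ldots,s_n$ consists of $2^n$ classes, with means $\sum_j\sigma_js_j$ for $\sigma\in\{0,1\}^n$. Let $\Delta$ and $L$ be positive integers, to be chosen below.

- For (ii), take $L=n=1$ and $s_1=\Delta a^{(l)}$. There is one block for each $a$ in the list and each $l\le r$.
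- For (i), take $n=Lr$ and $s_{ir+l}=2^i\Delta a_{il}^{(l)}$, for $0\le i<L$ and $1\le l\le r$. There is one block for each choice of the $Lr$ list members $a_{il}$.

Translate the $k$th block by $k2^{L+1}\Delta e_0$, and give all classes equal priors. For fixed $r$, $L$, $\Delta$ and $\eta$, the model has polynomial size. Dividing the last $qr$ coordinates by $\sqrt N$ gives an equivalent model with rational means and rational covariance.

In the YES case, project onto the orthonormal vectors $(e_0+y^{(1)})/\sqrt2,\ y^{(2)},\ldots,y^{(r)}$. The projected means lie in the lattice $(\Delta/\sqrt2)\mathbb Z\times(\Delta\mathbb Z)^{r-1}$. Within a block they are distinct, because the subset sums of $\pm1,\pm2,\ldots,\pm2^{L-1}$ are distinct for any fixed signs. The translations make them distinct across blocks. Rounding each coordinate to the lattice gives

$$R_r\le re^{-\Delta^2/16}.\tag{S4.2}$$

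In the NO case, we reveal the block to the classifier, which cannot increase its optimal error. Expectations below include a uniformly chosen block.

### Part III: The NO case of (ii)

Since $\Lambda\ge r$, there is an integer $\Delta$ with $32\Lambda\le\Delta^2\le48\Lambda$. With this choice, the bound (S4.2) is at most $t$.

Let $\dim V\le m$, and let $\theta\sim N(0,P_V/2)$ be independent of the block. By Lemma 1(a),

$$4R(V)\ge\mathrm E\,e^{-\|P_Vs_1\|^2/4}=\mathrm E\cos(\theta^\top s_1).$$

Apply Lemma 7 in each copy of $\mathbb R^q$, and then Jensen's inequality over the $r$ copies. This gives

$$4R(V)\ge\mathrm E\,e^{-\Delta^2\|\theta\|^2/(2r)}-\eta(1+\Delta^2m)\ge\{1+\Delta^2/(2r)\}^{-m/2}-\eta(1+\Delta^2m).$$

We have $1+\Delta^2/(2r)\le25\Lambda/r$. Choosing $\eta$ small enough, depending only on $r$, $m$ and $t$, proves (ii).

### Part IV: The NO case of (i)

Choose $\Delta$ so that the bound (S4.2) is at most $\varepsilon$. We show that each of the $L$ scales costs a fixed amount of accuracy, as long as the accuracy exceeds $\varepsilon$.

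Fix an $r$-dimensional subspace $U$, identify it with $\mathbb R^r$, and put $\bar s_j=P_Us_j$. These vectors are independent. Define

$$f_0=\phi,\qquad f_j=\max\{f_{j-1},f_{j-1}(\cdot-\bar s_j)\},\qquad A_j=2^{-j}\,\mathrm E\int f_j.$$

Then $1=A_0\ge A_1\ge\cdots\ge A_{Lr}\ge1-R(U)$. Suppose that $A_{Lr}>\varepsilon$.

Fix $i<L$, and put $j=ir$ and $\rho=2^i\Delta$. Since $0\le f_j\le1$,

$$A_j-A_{j+1}=2^{-j-1}\mathrm E\int\min\{f_j,f_j(\cdot-\bar s_{j+1})\}\ge2^{-j-1}\mathrm E\int f_j\,f_j(\cdot-\bar s_{j+1}).$$

By Plancherel's identity, the last integral equals

$$(2\pi)^{-r}\int|\widehat f_j(\theta)|^2\cos(\theta^\top\bar s_{j+1})\,d\theta,$$

where $\widehat f_j$ is the Fourier transform. The vector $\bar s_{j+1}$ is independent of $f_j$, and Lemma 7 gives

$$\mathrm E\cos(\theta^\top\bar s_{j+1})\ge e^{-\rho^2\|\theta\|^2/2}-\eta(1+\rho^2\|\theta\|^2).$$

As $f_j$ is a maximum of $2^j$ translates of $\phi$, both $\int f_j^2$ and $\int\|\nabla f_j\|^2$ are at most $C2^j$. Let $\widetilde f$ be the convolution of $2^{-j}f_j$ with the $N(0,\rho^2I_r/2)$ density. Using Plancherel's identity again,

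$$A_j-A_{j+1}\ge2^{j-1}\mathrm E\int\widetilde f^{\,2}-C\eta\rho^2.\tag{S4.3}$$

Given the block, $\widetilde f$ is bounded by the density of

$$\sum_{k\le j}\sigma_k\bar s_k+(1+\rho^2/2)^{1/2}Z,$$

where $\sigma$ is uniform on $\{0,1\}^j$ and $Z\sim N(0,I_r)$. By $\mathrm Eaa^\top\preceq I_q$ and Minkowski's inequality, this vector has unconditional second moment at most $C\rho^2$. Hence a centered ball $\mathcal B$ of radius $C\rho/\sqrt\varepsilon$ satisfies $\mathrm E\int_{\mathcal B^c}\widetilde f\le\varepsilon/2$. Since $\mathrm E\int\widetilde f=A_j>\varepsilon$, the Cauchy–Schwarz inequality gives

$$\mathrm E\int\widetilde f^{\,2}\ge\frac{(\varepsilon/2)^2}{\operatorname{vol}(\mathcal B)}\ge c\,\varepsilon^{2+r/2}\rho^{-r}.$$

Because $2^j=(\rho/\Delta)^r$, the scale cancels in (S4.3), and we obtain

$$A_{ir}-A_{ir+1}\ge c_2\varepsilon^{2+r/2}\Delta^{-r}-C\eta4^L\Delta^2,$$

where $c_2>0$ depends only on $r$. Denote the first term on the right by $\gamma_0$. Choose $L>2/\gamma_0$, and then choose $\eta$ so that the second term is at most $\gamma_0/2$. These choices depend only on $r$ and $\varepsilon$.

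Summing over $i<L$ gives $A_0-A_{Lr}>1$, a contradiction. Thus $R(U)\ge1-\varepsilon$ for every $U$, which proves (i). □

## S5 Proof of Corollary 1

For a given $V$, we can estimate $R(V)=1-\mathrm E\max_k\Pr(Y=k\mid P_VX)$ to any fixed accuracy by simulation. Suppose that an algorithm guaranteed an expected error strictly below a NO threshold of Theorem 3. By Markov's inequality, repeating it a constant number of times and estimating the errors would distinguish YES from NO. This would imply $\mathrm{NP}\subseteq\mathrm{BPP}$.

Letting $\varepsilon\to0$ in Theorem 3(i) therefore gives $\mathcal R(r,t)=1$. For $t\le e^{-r}$, two-class models show that $\mathcal R(m,t)\ge t$. Together with Theorem 3(ii), this gives

$$\mathcal R(m,t)\ge\max\{t,\ (25\Lambda/r)^{-m/2}/8\}.\tag{S5.1}$$

Statement (i) follows from (S5.1) and Theorem 1(ii).

Fix $0<\eta\le1/(r+2)$. For $m>r$, take $h=\lfloor\eta m\rfloor$ and $\ell=m-h$. Then $\ell\ge r+1$, $h<\ell$, and

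$$\Gamma\le\{1+\eta\Lambda/(240r)\}^{-(1-\eta)m/2}.\tag{S5.2}$$

Statement (ii) follows from Theorem 2(i), (S5.1) and (S5.2), by letting $t\to0$ and then $\eta\to0$.

For (iii), inequality (S5.1) shows that $m\ge\{2-o(1)\}\Lambda/\log\Lambda$ is necessary. By (S5.2), we have $\Gamma\le t$ for some $m=\{2/(1-\eta)+o(1)\}\Lambda/\log\Lambda$. Theorem 2(ii) then attains error $(1+\varepsilon)t$ with a number of additional dimensions that does not depend on $t$. Letting $\eta\to0$ completes the proof. □
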